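# A Classification of Smoothing Noises with Worst-Case Pairs for Certified Poisoning Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certificates against data poisoning are simplest when one admissible perturbation maximizes every $f$-divergence at once. Gaussian and Uniform noise have such a *worst-case pair* under every norm. We prove converses for log-concave noise, with no smoothness or symmetry assumptions. Coordinate-wise noise in dimension $d\ge2$ has an $\ell_2$ worst-case pair at every budget only if it is Gaussian or Uniform. An arbitrary log-concave noise, applied to two or more examples, has worst-case pairs under every norm only if it is Gaussian or uniform on a convex body. We then determine the cost of substituting one dominating pair per example. Over symmetric coordinate-wise noises, the worst loss in the number of certified poisons is $\Theta(\min\{\ln d,\ p/|p-2|\})$ under an $\ell_p$ budget, so it is unbounded only at $p=2$.

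## 1 Introduction

A smoothed learner resists poisoning when its randomized training set has nearly the same law before and after the attack. Rose and Oprea (2026) turn this principle into a modular certificate for bagging with noise. They bound the $f$-divergences caused by each corrupted example and combine the bounds through product and mixture rules.

The product rule is lossless when a single perturbation is worst for all divergences. Rose and Oprea find such a perturbation for Gaussian and Uniform noise under every $\ell_p$ norm, because all divergences of these noises depend on one scalar *adjacency parameter*. For Laplace noise they find one under $\ell_1$ and $\ell_\infty$. Under $\ell_2$ they substitute a larger, inadmissible perturbation. This leaves open whether Laplace noise is the exception or the rule.

We therefore ask, *which noises have worst-case pairs, and how many certified poisons are lost when a noise has none?*

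**Contributions.** We classify the coordinate-wise log-concave noises with worst-case pairs under $\ell_1$, $\ell_2$ and $\ell_\infty$ (Theorem 4.1). Under $\ell_2$, the two known examples are the only ones. We then allow dependent coordinates and classify the noises with a scalar adjacency parameter on a bag of examples (Theorem 4.2). Finally, we determine the worst price of a dominating pair, within an additive $2$ for $\ell_2$ and within absolute constant factors for every $\ell_p$ (Theorem 4.3).

## 2 Background and related work

**Divergence-based certificates.** Dvijotham et al. (2020) certify smoothed classifiers through $f$-divergence constraints. Rose and Oprea (2026) extend this approach to poisoning, and we adopt their notions of adjacency parameter, worst-case pair and labeled mixture.

**Worst-case and dominating pairs.** Zhu et al. (2022) show that a least dominating pair always exists, although no admissible input need realize it. Awan and Dong (2022) prove that Gaussian and coordinate-wise Uniform noise have worst-case pairs under every norm. They also prove that symmetric coordinate-wise log-concave noise has them under $\ell_1$ and $\ell_\infty$. The $\ell_1$ certificate appears in Yang et al. (2020). Nielsen and Okamura (2022) show that divergences in elliptical location families depend only on the Mahalanobis distance. We prove converses to these results.

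The closest negative result we know is Proposition 3.4 of Zhang et al. (2026). Within the generalized Gaussian family, it shows that only the Gaussian has hockey-stick divergences determined by $\|v\|_2$. We treat all log-concave laws and assume nothing about the form of the parameter or the location of the worst shift.

**Majorization.** Mohammady et al. (2026) bound the moments accountant of Laplace noise under $\ell_2$ clipping by a majorizing vector. Rose and Oprea use majorization for all $f$-divergences of Laplace noise. The shift in Theorem 4.3 follows this idea. Our additions are its extension to all symmetric log-concave noises, its price at every budget, and a matching lower bound against all dominating pairs.

## 3 Problem statement and preliminaries

### 3.1 Smoothing setup

The noise $X$ has a log-concave density $q=e^{-V}$ on $\mathbb R^d$, with $V$ convex and lower semicontinuous. It is *coordinate-wise* if $q=q_1^{\otimes d}$. The mechanism samples $k$ of the $n$ training examples with replacement and adds an independent copy of $X$ to each. The adversary moves $m_{\rm p}$ examples, each by a vector in a threat set $B$. We write $B_p(\varepsilon)$ for the $\ell_p$ ball of radius $\varepsilon$. A shift $v$ produces the pair
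$$\mathsf E_v:=(\operatorname{law}(X+v),\ \operatorname{law}(X)).$$

For a pair $\mathsf P=(\mu,\nu)$, whose densities we also denote by $\mu,\nu$, define
$$H_\beta:=\int(\mu-\beta\nu)_+,\qquad Z_\alpha:=\int\mu^\alpha\nu^{1-\alpha}\quad(0<\alpha<1),\qquad \eta:=1-Z_{1/2}.$$
Thus $H_\beta$ is the unnormalized hockey-stick divergence and $\eta$ is the squared Hellinger distance. We write $\mathsf P\preceq\mathsf Q$ if $D_f(\mathsf P)\le D_f(\mathsf Q)$ for every generator $f$, and $\mathsf P\equiv\mathsf Q$ if this holds in both directions.

### 3.2 Worst-case pairs

**Definition 3.1.** A pair $\mathsf P$ *dominates* $B$ if $\mathsf E_v\preceq\mathsf P$ for all $v\in B$. A *worst-case pair* is a dominating pair of the form $\mathsf E_v$ with $v\in B$. A *scalar adjacency parameter* is a continuous $\theta:\mathbb R^d\to\mathbb R$ such that $\theta(u)=\theta(v)$ implies $\mathsf E_u\equiv\mathsf E_v$.

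Continuity excludes artificial encodings of a vector by one real number.

### 3.3 The price of a dominating pair

Suppose the $i$-th poisoned example contributes the pair $\mathsf P_i$. The joint convexity bound of Rose and Oprea computes the divergences of the *labeled mixture*, in which the sampled indices are released with the bag. For a binary vote probability $\theta_a\in(\frac12,1)$, this mixture *certifies* if every $[0,1]$-valued function with clean mean at least $\theta_a$ has corrupted mean above $\frac12$.

**Lemma 3.1 (Hellinger distance counts poisons).** *Let $\gamma:=\frac kn\sum_i\eta(\mathsf P_i)$. The labeled mixture certifies if $\gamma<\frac12(\theta_a-\frac12)^2$. It does not certify if $\gamma\ge\ln\frac1{1-\theta_a}$.*

Let $\eta^\star:=\max_{v\in B}\eta(\mathsf E_v)$. Exact optimization over the adversary's shifts therefore certifies about $n/(k\eta^\star)$ poisons, while a dominating pair $\mathsf P$ certifies about $n/(k\eta(\mathsf P))$. Both statements hold up to rounding, the cap $m_{\rm p}\le n$, and factors depending only on $\theta_a$.

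**Definition 3.2.** The *price* of a dominating pair $\mathsf P$ is $\eta(\mathsf P)/\eta^\star$. Let $\Gamma(d,p)$ be the supremum of the least price for $B_p(\varepsilon)$, over all $\varepsilon>0$ and all symmetric coordinate-wise log-concave noises on $\mathbb R^d$.

## 4 Main results

### 4.1 Coordinate-wise noise

**Theorem 4.1 (Classification under $\ell_1$, $\ell_2$, $\ell_\infty$).** *Let $d\ge2$, and let $q=q_1^{\otimes d}$ be log-concave.*

1. *For $p\in\{1,\infty\}$, every $B_p(\varepsilon)$ has a worst-case pair if and only if $q_1$ is symmetric about some point.*
2. *Every $B_2(\varepsilon)$ has a worst-case pair if and only if $q_1$ is Gaussian or Uniform.*

The proof is in Appendix B. When the Fisher information is finite, small budgets force the score to be Gaussian. When it is infinite, the adversary gains by spreading the perturbation over several coordinates. Unbounded support is then excluded by the likelihood ratio tails. For bounded support, we study budgets close to the width of the support. There, two different divergences can have the same maximizer only if the density is flat.

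### 4.2 General noise

A bag carries the noise $q^{\otimes k}$ on $\mathbb R^{kd}$. The next result places no product structure on $q$ itself.

**Theorem 4.2 (Classification of scalar adjacency parameters).** *Let $q$ be log-concave on $\mathbb R^d$, and let $k\ge2$. The following are equivalent.*

- (a) *The noise $q^{\otimes k}$ has a worst-case pair for every norm ball in $\mathbb R^{kd}$.*
- (b) *The noise $q^{\otimes k}$ has a scalar adjacency parameter.*
- (c) *The density $q$ is Gaussian or uniform on a convex body.*

*If $k=1$, $d\ge2$, and $q$ has finite Fisher information, then (a) and (b) each hold if and only if $q$ is an affine image of a spherically symmetric density.*

Poisoning is thus more restrictive than evasion. Every elliptical log-concave noise works for one input, but only the Gaussian and uniform ones work for two. The main step of the proof (Appendix C) shows that a non-uniform solution must have finite Fisher information.

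### 4.3 Certifying without a worst-case pair

For $1<p<\infty$, define $w\in\mathbb R^d$ by
$$w_j:=j^{1-1/p}-(j-1)^{1-1/p}.$$

**Theorem 4.3 (Price of domination).** *Let $d\ge2$ and $1<p<\infty$.*

1. *For every symmetric coordinate-wise log-concave noise and every $\varepsilon>0$, the pair $\mathsf E_{\varepsilon w}$ dominates $B_p(\varepsilon)$ at price at most $\|w\|_p^p+2$.*
2. *For $p=2$, we have $\|w\|_2^2\le\Gamma(d,2)\le\|w\|_2^2+2$. In particular, $\Gamma(d,2)=\frac14\ln d+O(1)$.*
3. *With absolute implied constants,*
$$\Gamma(d,p)=\Theta\Big(\min\Big\{\ln d,\ \frac p{|p-2|}\Big\}\Big).$$

We prove Lemma 3.1 and Theorem 4.3 in Appendix D.

## 5 Evaluation

We evaluate the $\ell_2$ bounds at the dimensions of MNIST and CIFAR10. These are analytic prices, and no models were trained.

The dominating Laplace parameter of Rose and Oprea, applied to one example, shifts $\lceil\sqrt d\rceil$ coordinates by the full budget. By (A.2) below, its price tends to $\lceil\sqrt d\rceil$ as $\varepsilon\to0$, while that of $\mathsf E_{\varepsilon w}$ tends to $\|w\|_2^2$.

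| Price | $d=784$ | $d=3072$ |
|---|---|---|
| Rose–Oprea parameter, Laplace noise, $\varepsilon\to0$ | $28$ | $56$ |
| $\mathsf E_{\varepsilon w}$, Laplace noise, $\varepsilon\to0$ | $\approx2.7$ | $\approx3.0$ |
| $\mathsf E_{\varepsilon w}$, any noise in Theorem 4.3, any $\varepsilon$ | $<4.7$ | $<5.1$ |
| Best dominating pair, worst noise and budget | $>2.6$ | $>2.9$ |

Particular noises, including Laplace, can have cheaper dominating pairs than $\mathsf E_{\varepsilon w}$.

## 6 Conclusion

Gaussian and uniform laws are the only log-concave noises whose divergences on a bag reduce to one scalar. For every other symmetric coordinate-wise log-concave noise, one explicit shift supports a modular certificate at a logarithmic price. That price is unavoidable in general under $\ell_2$, and can be made dimension-free under every other $\ell_p$ norm.

**Limitations and open questions.** Our proofs rely on log-concavity. We do not classify noises for a fixed $p\notin\{1,2,\infty\}$, or settle the case $k=1$ of Theorem 4.2 with infinite Fisher information. The lower bound on $\Gamma$ concerns certificates that use one pair per example. It does not apply to methods that optimize jointly over a bag.

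## Appendix A. Background on shift pairs

We use the following standard facts (Blackwell, 1953; Zhu et al., 2022).

- $\mathsf P\preceq\mathsf Q$ holds if and only if $H_\beta(\mathsf P)\le H_\beta(\mathsf Q)$ for all $\beta>0$. This order is preserved by products.
- Each $Z_\alpha$, including $Z_0:=\lim_{\alpha\downarrow0}Z_\alpha$, is multiplicative under products and nonincreasing in the order. The function $\alpha\mapsto Z_\alpha$ determines a pair up to equivalence.
- For every $B$ there is a pair, the *envelope*, with $H_\beta=\sup_{v\in B}H_\beta(\mathsf E_v)$ for all $\beta$. It is the least dominating pair.

The identity $\sqrt{ab}=\frac14\int_0^\infty\min(a,\beta b)\beta^{-3/2}d\beta$ gives
$$\eta=\frac14\int_0^\infty\big(H_\beta-(1-\beta)_+\big)\beta^{-3/2}d\beta.$$
Hence **comparable pairs with equal $\eta$ are equivalent**. For a symmetric noise, shift pairs and their envelopes satisfy $1-H_\beta=\beta(1-H_{1/\beta})$, and the formula becomes
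$$\eta=\frac12\int_1^\infty H_\beta\,\beta^{-3/2}d\beta.\tag{A.1}$$

Write $h_\alpha(v):=-\ln Z_\alpha(\mathsf E_v)$ and $h:=h_{1/2}$. The function $h:\mathbb R^d\to[0,\infty]$ is even and continuous, vanishes only at $0$, and tends to $\infty$ at infinity. Each $H_\beta(\mathsf E_v)$ is continuous in $v$, because translation is continuous in $L^1$.

**Lemma A.1 (Convexity).** *For every pair $\mathsf P$, the set $\{v:\mathsf E_v\preceq\mathsf P\}$ is convex and contains $0$. Each $h_\alpha$ with $0\le\alpha<1$ is convex.*

*Proof.* The functions $\min\{q(x-v),\beta q(x)\}$ and $q(x-v)^\alpha q(x)^{1-\alpha}$ are log-concave in $(x,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $1-H_\beta(\mathsf E_v)$ and $Z_\alpha(\mathsf E_v)$ are log-concave in $v$. The pair $\mathsf E_0$ is below every pair. ∎

*Finite Fisher information* means $\sqrt q\in H^1(\mathbb R^d)$. The score $Y:=\nabla V(X)$ is then centered, with positive definite covariance $J$. By Plancherel's theorem,
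$$\eta(\mathsf E_v)=\int(1-\cos\langle v,\zeta\rangle)\,|\widehat{\sqrt q}(\zeta)|^2d\zeta.$$
With finite Fisher information, this gives
$$\eta(\mathsf E_v)\le\tfrac18v^\top Jv,\quad\text{with asymptotic equality as }v\to0.\tag{A.2}$$
With infinite Fisher information in one dimension, Fatou's lemma gives $h(t)/t^2\to\infty$ as $t\to0$.

**Lemma A.2 (Small shifts).** *Suppose $q$ has finite Fisher information. Let $\varepsilon_j\downarrow0$, $u_j/\varepsilon_j\to u$ and $v_j/\varepsilon_j\to v$.*

1. *For each real $s$, we have $\varepsilon_j^{-1}H_{1+s\varepsilon_j}(\mathsf E_{v_j})\to\mathbb E(\langle v,Y\rangle-s)_+$.*
2. *If $\mathsf E_{u_j}\preceq\mathsf E_{v_j}$ for all $j$ and $u^\top Ju\ge v^\top Jv$, then $\langle u,Y\rangle$ and $\langle v,Y\rangle$ have the same law.*
3. *Among log-concave densities with finite Fisher information, the law of $Y$ determines $q$ up to translation.*

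*Proof.* Since $q\in W^{1,1}$, we have $(q(\cdot-v_j)-q)/\varepsilon_j\to q\,\langle v,\nabla V\rangle$ in $L^1$. This proves (1).

For (2), part (1) gives $\mathbb E(\langle u,Y\rangle-s)_+\le\mathbb E(\langle v,Y\rangle-s)_+$ for all $s$. Every centered variable $A$ satisfies
$$\int_{\mathbb R}\big[\mathbb E(A-s)_+-(-s)_+\big]ds=\tfrac12\mathbb EA^2.$$
The variance hypothesis therefore forces equality for all $s$, so the laws agree.

For (3), we use the uniqueness theorem of Cordero-Erausquin and Klartag (2015). It concerns log-concave densities $e^{-V}$, with $V$ lower semicontinuous, that vanish $\mathcal H^{d-1}$-almost everywhere on the boundary of their support. It states that the law of $\nabla V(X)$ determines such a density up to translation. The boundary condition holds here because $q\in W^{1,1}$ is absolutely continuous on almost every line in each direction. ∎

We also use Pólya's characterization of the Gaussian. If $A,A'$ are i.i.d. and centered with finite variance, and $(A+A')/\sqrt2$ has the law of $A$, then $A$ is Gaussian. This follows by iteration and the central limit theorem.

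## Appendix B. Proof of Theorem 4.1

Here $q$, $V$ and $F$ denote the one-dimensional density, potential and distribution function. Both $h$ and $h_0$ add over coordinates.

### B.1 Sufficiency and symmetry

For symmetric noise, signed permutations of $v$ preserve $\mathsf E_v$ up to equivalence. They act transitively on the vertices of the $\ell_1$ and $\ell_\infty$ balls. By Lemma A.1, each vertex is worst-case.

For Gaussian noise, $\mathsf E_v$ increases with $\|v\|_2$. For Uniform noise, $H_\beta=(1-\beta)_++\min(1,\beta)H_1$, so $\mathsf E_v$ increases with total variation. Both noises thus have worst-case pairs on every compact set.

Conversely, let $v$ be worst-case for a small $\ell_p$ ball, and let $t$ be a nonzero coordinate of $v$. Changing its sign preserves both $h$ and admissibility, so it gives an equivalent pair. Cancelling the other factors in $Z_\alpha$ shows that $\mathsf E_t\equiv\mathsf E_{-t}$. This holds along a sequence $t\downarrow0$.

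Log-concave location families have monotone likelihood ratios. Equating the powers of the optimal level-$u$ tests gives
$$1-F(F^{-1}(1-u)-t)=F(F^{-1}(u)+t),\qquad0<u<1.$$
Differentiating at $t=0$ along the sequence gives $q(F^{-1}(1-u))=q(F^{-1}(u))$. Hence $F^{-1}(u)+F^{-1}(1-u)$ is constant, and $q$ is symmetric. This proves part 1.

For the rest of this appendix, assume that every $B_2(\varepsilon)$ has a worst-case pair. In particular, $q$ is symmetric.

### B.2 Finite Fisher information

Choose worst-case shifts $v_j$ at radii $\varepsilon_j\downarrow0$ such that $v_j/\varepsilon_j$ converges to some $v$. Then $\|v\|_2\le1$, and $J$ is a multiple of the identity. By Lemma A.2(2), $\langle u,Y\rangle$ has the law of $\langle v,Y\rangle$ for every unit vector $u$. In particular, $Y_1$ has the law of $(Y_1+Y_2)/\sqrt2$, so it is Gaussian. By Lemma A.2(3), $q$ is Gaussian.

### B.3 Infinite Fisher information and unbounded support

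We show that this case cannot occur. Center $q$ at $0$. Then $V$ is finite everywhere, and $V'(x)\to\infty$ as $x\to\infty$, where $V'$ is the right derivative.

Since $h(t)/t^2\to\infty$, some $\varepsilon$ satisfies $2h(\varepsilon/\sqrt2)>h(\varepsilon)$. The worst-case shift $v$ at this radius has $t:=\|v\|_\infty<\varepsilon$. Thus
$$\mathsf E_\varepsilon\preceq\mathsf E_v\preceq\mathsf E_t^{\otimes d}.$$

Put $L_t(x):=V(x+t)-V(x)$, which is nondecreasing in $x$. Let $\delta:=(\varepsilon-t)/2$, and let $y:=L_\varepsilon(x)-\ln2$. Since $H_{e^y}=\mathbb E_\mu(1-e^y\nu/\mu)_+$,
$$\tfrac12\Pr[X\ge x]\le H_{e^y}(\mathsf E_\varepsilon)\le H_{e^y}(\mathsf E_t^{\otimes d})\le d\,\Pr[L_t(X)>y/d].$$
If $L_t(x+\delta)\le y/d$, the right side is at most
$$d\,\Pr[X>x+\delta]\le d\,e^{-\delta V'(x)}\Pr[X\ge x].$$
This is impossible for large $x$. So $y<d\,L_t(x+\delta)$ for all large $x$. With $z:=x+t+\delta$, convexity gives
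$$\delta V'(z)-\ln2\le y<d\,V(z).$$
Hence $\int V'^2e^{-V}<\infty$, which is a contradiction.

### B.4 Infinite Fisher information and bounded support

Rescale the support to $[0,1]$. Then $q(x)=q(1-x)$, and $q$ is nondecreasing on $[0,\frac12]$. Suppose $q$ is not constant.

For $0\le t<1$ we have $h_0(t)=-\ln F(1-t)$. By Cauchy–Schwarz,
$$\Delta(t):=h(t)-h_0(t)\ge0,$$
with equality only if $q(x)=q(x+t)$ on $(0,1-t)$. For $0<t\le\frac12$, equality would make $q$ constant. So $\Delta(t)>0$ in this range.

We measure how far $q$ is from flat at scale $s$ by
$$R(s):=q(2s)/q(s),\qquad\kappa(s):=(R(s)-1)\big(1-R(s)^{-1/2}\big).$$

**Lemma B.1.** *For $0<s\le\frac15$, the right derivative of $h$ satisfies*
$$h'_+(s)\ge(1+\kappa(s))\,h_0'(s).\tag{B.1}$$
*For $A>2$ and $0<As\le\frac12$,*
$$R(s)^{A-1}\ge(1-2/A)\,e^{\Delta(1-As)}.\tag{B.2}$$

*Proof.* For $\beta>1$, symmetry and the monotone likelihood ratio give
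$$H_\beta(\mathsf E_s)=\max_x\,[F(x+s)-\beta F(x)].$$
The ratio $q(x+s)/q(x)$ is nonincreasing. It equals $R(s)$ at $x=s$ and equals $1$ at $x=(1-s)/2$. So there is a maximizer $x_\beta\in[0,(1-s)/2]$, with $x_\beta\ge s$ whenever $\beta<R(s)$.

Since $(1+s)/2\le1-2s$, we have $q(x_\beta+s)\ge q(s)$ for all $\beta>1$. We also have $q(x_\beta+s)\ge q(2s)$ for $\beta<R(s)$. Increase $s$ while holding $x_\beta$ fixed. Equation (A.1) and Fatou's lemma give
$$\frac{d^+}{ds}\eta(\mathsf E_s)\ge\frac12\int_1^\infty q(x_\beta+s)\beta^{-3/2}d\beta\ge(1+\kappa(s))\,q(s).$$
Dividing by $Z_{1/2}(\mathsf E_s)\le F(1-s)$ proves (B.1), because $h_0'(s)=q(s)/F(1-s)$.

For (B.2), observe that
$$Z_{1/2}(\mathsf E_{1-As})=\int_0^{As}\sqrt{q(x)q(As-x)}\,dx\ge(A-2)s\,q(s).$$
Log-concavity gives $F(As)\le As\,q(As)\le As\,q(s)R(s)^{A-1}$. Dividing the two bounds proves the claim. ∎

**The maximizers.** For $\varepsilon<1$, let $M(\varepsilon)$ and $M_0(\varepsilon)$ be the maxima of $\sum_ih(v_i)$ and $\sum_ih_0(v_i)$ over $B_2(\varepsilon)$. By Lemma A.1, both are convex and nondecreasing in $\varepsilon$. One worst-case shift attains both. Take its coordinates nonnegative and nonincreasing, and write $s=s(\varepsilon):=v_2$.

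We have $s>0$. Otherwise $M(\varepsilon)=h(\varepsilon)$, whereas for small $\sigma>0$,
$$h\big(\sqrt{\varepsilon^2-\sigma^2}\big)+h(\sigma)\ge h(\varepsilon)-O(\sigma^2)+h(\sigma)>h(\varepsilon).$$

As $\varepsilon\uparrow1$, we have $M_0(\varepsilon)\ge h_0(\varepsilon)\to\infty$. Thus $v_1\to1$ and $s\to0$. Also $h(\varepsilon)\le M(\varepsilon)\le h(\varepsilon)+(d-1)h(s)$, and the same holds for $h_0$ and $M_0$. For $\varepsilon$ near $1$, it follows that
$$0<\Delta(s)\le M(\varepsilon)-M_0(\varepsilon)=\Delta(\varepsilon)+o(1).\tag{B.3}$$

Replacing $s$ by $\sqrt{s^2+\varepsilon'^2-\varepsilon^2}$ gives an admissible shift at any nearby radius $\varepsilon'$. At almost every $\varepsilon$, we therefore have $M'\ge\varepsilon h'_+(s)/s$. Using $\varepsilon'$ on both sides of $\varepsilon$, we also have $M_0'=\varepsilon h_0'(s)/s$. By (B.1), for almost every $\varepsilon$ near $1$,
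$$(M-M_0)'\ge\kappa(s)M_0'\ge0,\qquad M_0'=\frac{\varepsilon\,q(s)}{s\,F(1-s)}.\tag{B.4}$$

**The contradiction.** By (B.3) and (B.4), $\Delta(\varepsilon)$ tends to a limit $\Delta_\infty\in(0,\infty]$. Choose $A$ with $(1-2/A)e^{\Delta_\infty}>1$. Then (B.2) gives $\liminf_{s\to0}R(s)>1$, so $\kappa(s)$ is bounded away from zero for small $s$.

Since $M_0\to\infty$, (B.4) now forces $\Delta_\infty=\infty$. A second application of (B.2) gives $R(s)\to\infty$. In particular, $q(s)\le q(2s)/4$ for small $s$, so $q(s)=O(s^2)$. Then (B.4) shows that $M_0'$ is bounded near $1$, which contradicts $M_0\to\infty$.

Hence $q$ is constant, and Theorem 4.1 follows. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Reduction to a total order

**Lemma C.1.** *For a log-concave noise on $\mathbb R^N$ with $N\ge2$, conditions (a) and (b) are each equivalent to the pairs $\mathsf E_v$ being totally ordered.*

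*Proof.* Under a total order, $\eta(\mathsf E_v)$ is a scalar adjacency parameter, and its maximizer on any ball is worst-case.

Assume (a), and let $K:=\operatorname{conv}\{\pm u,\pm v\}$. Take worst-case shifts for the norm balls $K+B_2(\delta)$ and let $\delta\downarrow0$. A limit point is worst-case for $K$. By convexity of $h$, one of $\pm u,\pm v$ has at least as large a value of $h$, so it is also worst-case. Taking $u=v$ shows that $\mathsf E_u$ and $\mathsf E_{-u}$ are comparable, and hence equivalent. It follows that $\mathsf E_u$ and $\mathsf E_v$ are always comparable.

Assume (b). Along each ray, $h$ increases strictly while finite. So for $0<c<\infty$, the level set $\{h=c\}$ is a radial graph over the sphere that varies continuously with $c$. These sets are connected, and $\theta$ maps them to pairwise disjoint intervals. All but countably many of these intervals are single points. Thus $\mathsf E_v$ is constant up to equivalence on all but countably many level sets, and by continuity on all of them.

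The pairs with $h=\infty$ are singular and dominate every pair. Finally, $\mathsf E_{\lambda v}\preceq\mathsf E_v$ for $0\le\lambda\le1$ by Lemma A.1. Together these facts give a total order. ∎

Condition (c) gives a total order as in Section B.1. For a general Gaussian, the order is that of the Mahalanobis distance.

For $k=1$, spherical symmetry makes $\|v\|_2$ an adjacency parameter, and (a) and (b) are affinely invariant. Conversely, suppose the order is total and the Fisher information is finite. Change coordinates so that $J=I$ and $\mathbb EX=0$. For any two unit vectors, one direction of the comparison holds along a sequence of radii tending to $0$. By Lemma A.2(2), all unit marginals of $Y$ have the same law. So the law of $Y$ is orthogonally invariant, and by Lemma A.2(3) so is $q$.

It remains to prove (c) when the shift pairs of $q^{\otimes2}$ are totally ordered.

### C.2 A functional equation

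Pairs with equal $h$ are now equivalent, and $h$ takes every value in $[0,\infty)$. For each $\alpha\in(0,1)$ there is therefore a function $\Psi_\alpha\ge0$ with
$$h_\alpha(u)+h_\alpha(v)=\Psi_\alpha(h(u)+h(v))$$
whenever these quantities are finite. Setting $v=0$ shows that $\Psi_\alpha$ is additive, and hence linear. Consequently,
$$Z_\alpha(\mathsf E_v)=e^{-\psi(\alpha)h(v)}\qquad(v\in\mathbb R^d).\tag{C.1}$$
Here $\psi$ is positive and smooth, and $\psi(\frac12)=1$. Also $\psi(\alpha)=\psi(1-\alpha)$, because $h$ is even and $Z_\alpha(\mathsf E_{-v})=Z_{1-\alpha}(\mathsf E_v)$.

Cauchy–Schwarz gives $Z_{1/2}^2\le Z_{1/4}Z_{3/4}$, so $\psi(\frac14)\le1$. If equality holds, then $q(x-v)/q(x)$ is constant on the overlap of the supports, for every $v$. This constant is $1$ because $Z_{1/4}=Z_{3/4}$. So $q$ is uniform.

**Lemma C.2.** *If (C.1) holds and $\psi(\frac14)<1$, then $q$ has finite Fisher information.*

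*Proof.* Define
$$\Lambda_\alpha(y):=\int e^{\langle y,x\rangle-\alpha V(x)}dx,\qquad\Phi_\lambda(y):=\int e^{\langle y,v\rangle-\lambda h(v)}dv.$$
By (C.1) and Tonelli's theorem,
$$\Lambda_{1-\alpha}(y)\,\Lambda_\alpha(-y)=\Phi_{\psi(\alpha)}(y).\tag{C.2}$$

**Step 1: all transforms are finite.** Fix a direction $\omega$. Let $c_\pm$ and $c$ be the suprema of the $r\ge0$ for which $\Lambda_1(\pm r\omega)$ and $\Phi_1(r\omega)$, respectively, are finite. These suprema are positive. A log-concave function is integrable if and only if each of its positive powers is. So (C.2) gives
$$\min\{(1-\alpha)c_+,\ \alpha c_-\}=\psi(\alpha)\,c.$$
If $c_+$ or $c_-$ were finite, the left side would either have a corner or be linear and nonconstant. Both possibilities contradict the smoothness and symmetry of $\psi$.

**Step 2: means and modes of tilted laws.** By Step 1, $V(x)-\langle y,x\rangle$ is coercive for every $y$. Its minimizers are the points $x$ with $y\in\partial V(x)$. Let $W(y)$ be the least value of $V$ among them. The function $W$ is bounded below.

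Let $X'$ have density proportional to $e^{\langle y,x\rangle-\alpha V(x)}$, and put
$$\bar V(\alpha,y):=\mathbb EV(X')=-\partial_\alpha\ln\Lambda_\alpha(y).$$
This quantity is nonincreasing in $\alpha$. We claim that
$$W\Big(\frac y{2\alpha}\Big)-\frac d\alpha\ \le\ \bar V(\alpha,y)\ \le\ W\Big(\frac{2y}\alpha\Big)+\frac{2d}\alpha.\tag{C.3}$$

A log-concave density $e^{-U}$ on $\mathbb R^d$ satisfies $\int Ue^{-U}\le\min U+d$ (Bobkov and Madiman, 2011). For $\lambda\in\{\frac12,2\}$, let $x'$ attain $W(\lambda y/\alpha)$. Set $D:=\mathbb EV(X')-V(x')$ and $T:=\mathbb E\langle y/\alpha,X'-x'\rangle$. The subgradient inequality and the cited bound give
$$\lambda T\le D\le T+d/\alpha.$$
For $\lambda=2$ this yields $D\le2d/\alpha$. For $\lambda=\frac12$ it yields $D\ge-d/\alpha$. This proves (C.3).

**Step 3: $W$ grows faster than the logarithm.** Put $S:=\ln(\Lambda_{1/4}\Lambda_{3/4}/\Lambda_{1/2}^2)$. By (C.3),
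$$S(y)\le\tfrac14\big[\bar V(\tfrac14,y)-\bar V(\tfrac34,y)\big]\le\tfrac14\big[W(8y)-W(2y/3)\big]+O(d).$$
By (C.2),
$$S(y)+S(-y)=2\ln\big(\Phi_{\psi(1/4)}(y)/\Phi_1(y)\big).$$
The last ratio is the mean of $e^{(1-\psi(1/4))h}$ under the probability law proportional to $e^{\langle y,v\rangle-h(v)}$.

For each $b>0$, the set $\{h\le b\}$ is compact and lies in the interior of $\{h\le b+1\}$. Its mass under this law therefore tends to zero as $\|y\|_2\to\infty$. Since $\psi(\frac14)<1$, the ratio tends to infinity.

Writing $W_+(y):=W(y)+W(-y)$, we conclude that $W_+(12y)-W_+(y)\to\infty$. Since $W_+$ is bounded below, $W_+(y)/\ln\|y\|_2\to\infty$.

Differentiating (C.2) at $\alpha=\frac12$ gives $\bar V(\frac12,y)=\bar V(\frac12,-y)$. Then (C.3) gives $W(\pm y)\le W(4y)+6d$. Hence $W(y)/\ln\|y\|_2\to\infty$ as well. In particular, some constant $C$ satisfies
$$\|y\|_2\le Ce^{V(x)/4}\qquad\text{whenever }y\in\partial V(x).\tag{C.4}$$

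**Step 4: regularity.** Suppose $V(x_0)<\infty$ at a boundary point $x_0$ of the support. Then $V$ is bounded along a segment from the interior to $x_0$. By (C.4), so are the subgradients at interior points of the segment. A limit of these is a subgradient at $x_0$. Adding outward normals gives arbitrarily large subgradients at $x_0$, contradicting (C.4).

Thus $V=\infty$ on the boundary, and $q$ is continuous on $\mathbb R^d$. By (C.4), $q^{1/4}$ is globally Lipschitz. Hence $\|\nabla\sqrt q\|_2=O(q^{1/4})$, which is square integrable. ∎

To finish, apply Lemma A.2(2) to $q^{\otimes2}$ and the directions $(u,0)$ and $(u,u)/\sqrt2$. For an independent copy $Y'$ of $Y$, it shows that $\langle u,Y\rangle$ has the law of $\langle u,Y+Y'\rangle/\sqrt2$. So $Y$ is Gaussian. By Lemma A.2(3), $q$ is Gaussian. ∎

## Appendix D. Proofs for the price of domination

### D.1 Proof of Lemma 3.1

The labeled mixture has $Z_{1/2}=(1-\gamma/k)^k\in[1-\gamma,e^{-\gamma}]$. Its total variation distance lies between $1-Z_{1/2}$ and $\sqrt{2(1-Z_{1/2})}$.

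Under the first hypothesis, this distance is below $\theta_a-\frac12$, so the mixture certifies. Under the second, it is at least $\theta_a$. Some event then has clean probability at least $\theta_a$ and corrupted probability at most $1-\theta_a$. ∎

### D.2 The dominating shift

The vector $w$ is decreasing and has prefix sums $j^{1-1/p}$. Hence $w_j\le j^{-1/p}$.

If $\|v\|_p\le\varepsilon$, then by Hölder's inequality the $j$ largest $|v_i|$ sum to at most $\varepsilon j^{1-1/p}$. Summation by parts shows that, for every $y$, the value $\langle y,v\rangle$ is at most the largest inner product of $y$ with a signed permutation of $\varepsilon w$. So $v$ lies in the convex hull of these signed permutations. Lemma A.1 gives $\mathsf E_v\preceq\mathsf E_{\varepsilon w}$.

Split the coordinates greedily into consecutive maximal blocks on which $\sum w_j^p\le1$, and let $N$ be the number of blocks. On each block, $\varepsilon w$ is an admissible shift. Since $\eta$ is subadditive under products, the price is at most $N$.

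A block that starts at index $j$ has at least $j$ elements, unless it is the last. So block $i+1$ starts at an index of at least $2^i$. By maximality, each block $i<N$ has weight above $1-2^{-i}$. Summing gives $\|w\|_p^p>N-2$. This proves part 1 of Theorem 4.3, and also $\Gamma(d,p)\le3+\ln d$.

### D.3 The lower bound

Take $q_1(x)\propto e^{-(|x|-b)_+}$ and put $\tau:=1/(1+b)$. Each coordinate of $Y$ equals $\pm1$ with probability $\tau/2$ each, and equals $0$ otherwise. By (A.2),
$$\eta^\star\le\tfrac18\tau\varepsilon^2d^{(1-2/p)_+}.$$

Let $u$ have $j$ coordinates equal to $j^{-1/p}$ and the rest zero. Consider the event that exactly one of the corresponding scores is nonzero, and that it is positive. For $s>0$, this event gives
$$\mathbb E(\langle u,Y\rangle-s)_+\ge\tfrac\tau2(1-\tau)^d\,(j^{1-1/p}-js)_+.$$
The maximum over $j$ of the last factor is $\sum_i(w_i-s)_+$, whose integral over $s>0$ is $\|w\|_2^2/2$.

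Let $\mathsf P_\varepsilon$ be the envelope of $B_p(\varepsilon)$. Substitute $\beta=1+s\varepsilon$ in (A.1). Lemma A.2(1) and Fatou's lemma give
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\eta(\mathsf P_\varepsilon)\ge\tfrac18\tau(1-\tau)^d\|w\|_2^2.$$
Letting $\tau\to0$, we obtain
$$\Gamma(d,p)\ge d^{-(1-2/p)_+}\|w\|_2^2.$$
For $p=2$ we have $w_j^2=1/(4j)+O(j^{-2})$, which completes part 2.

For general $p\ne2$, put $g:=|1-2/p|$. Since $w_j\ge(1-1/p)j^{-1/p}$, comparison with an integral gives
$$\Gamma(d,p)\ge(1-1/p)^2\,\frac{1-d^{-g}}g\ge\tfrac12(1-1/p)^2\min\{\ln d,1/g\}.$$
This is the lower bound in part 3 for $p\ge\frac43$. For $p<\frac43$ we have $1/g<2$, so the trivial bound $\Gamma\ge1$ suffices.

### D.4 A dimension-free bound for $p>2$

From now on, write $\eta(t):=\eta(\mathsf E_t)$ for a scalar shift. The function $\sqrt{\eta(t)}$ is nondecreasing and subadditive on $t\ge0$. So $\eta(\lambda t)\le4\lambda^2\eta(t)$ for $\lambda\ge1$.

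With $\eta_0:=\eta(\varepsilon d^{-1/p})$, we obtain
$$\eta(\mathsf E_{\varepsilon w})\le\min\Big\{1,\ 4\eta_0\sum_{j\le d}(d/j)^{2/p}\Big\}\le\frac{4p}{p-2}\min\{1,d\eta_0\}.$$
The diagonal shift gives $\eta^\star\ge1-(1-\eta_0)^d\ge\frac12\min\{1,d\eta_0\}$. Thus the price is at most $8p/(p-2)$.

### D.5 A dimension-free bound for $p<2$

We bound the price of the envelope by a truncation argument of Fuk–Nagaev type. The letter $C$ denotes absolute constants.

We may assume $\eta^\star\le\frac12$, since otherwise every dominating pair has price at most $2$. Every admissible $v$ then satisfies $\sum_i\eta(v_i)\le\sum_i h(v_i)\le2\eta^\star$. Apply this to a shift with $\min\{d,\lfloor(\varepsilon/t)^p\rfloor\}$ coordinates equal to $t$. This gives
$$\eta(t)\le4\eta^\star\big((t/\varepsilon)^p+1/d\big),\qquad0<t\le\varepsilon.\tag{D.1}$$

**Scalar estimates.** Center $q_1$, let $V$ be its potential, and let $X\sim q_1$. Define
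$$K_t:=\min\{1,\ V(|X|+t)-V(|X|)\}.$$
Convexity and evenness of $V$ give
$$\min\{1,|V(X\pm t)-V(X)|\}\le K_t,\qquad K_{\lambda t}\ge\min\{1,\lambda K_t\}\quad(\lambda\ge1).$$
Also $\eta(t)\ge\frac14\mathbb E(1-e^{-K_t/2})^2$, so $\mathbb EK_t^2\le C\eta(t)$.

Fix an admissible $v$, put $t_i:=|v_i|$, and let $0<s\le1$. We claim that
$$\sum_i\mathbb E\min\{1,K_{t_i}/s\}^4\le T(s):=C\eta^\star s^{-p}+\mathbb E\min\{(K_\varepsilon/s)^p,(K_\varepsilon/s)^4\}.\tag{D.2}$$

If $t_i\le s\varepsilon$, the summand is at most $\mathbb EK_{t_i/s}^2$. By (D.1), these terms total at most $C\eta^\star s^{-p}$.

Otherwise, put $\lambda_i:=\varepsilon/t_i\in[1,1/s)$. The summand is at most
$$\mathbb E\min\{1,K_\varepsilon/(\lambda_is)\}^4\le\lambda_i^{-p}\,\mathbb E\min\{(K_\varepsilon/s)^p,(K_\varepsilon/s)^4\}.$$
Since $\sum_i\lambda_i^{-p}\le1$, this proves (D.2). Integrating the second term of $T$ separately over $s<K_\varepsilon$ and $s>K_\varepsilon$ gives
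$$\int_0^1sT(s)\,ds\le\frac{C\eta^\star}{2-p}.$$

**The likelihood ratio.** Write $\mathsf E_v=(\mu,\nu)$ and $L:=\ln(\mu/\nu)=\sum_iL_i$. Let $\pi:=\sqrt{\mu\nu}/Z_{1/2}$. This is a product probability measure, under which the $L_i$ are finite, independent and symmetric. Its factors satisfy $\pi_i\le\mu_i+\nu_i$, because $\eta(v_i)\le\frac12$.

Truncate each $L_i$ at $|L_i|\le s$, and apply Markov's inequality to the fourth power of the truncated sum. By (D.2),
$$\pi(L>s)\le\sum_i\mathbb E_\pi\min\{1,|L_i|/s\}^4+3s^{-4}\Big(\sum_i\mathbb E_\pi\min\{1,L_i^2\}\Big)^2\le2T(s)+C(\eta^\star)^2s^{-4}.$$
Hence $\pi(L>s)\le U(s):=2T(s)+\min\{1,C(\eta^\star)^2s^{-4}\}$. The function $U$ does not depend on $v$, and
$$\int_0^1sU(s)\,ds\le\frac{C\eta^\star}{2-p}.$$

Finally, $\eta(\mathsf E_v)\ge\frac12(1-e^{-1/2})^2\mu(L>1)$, and $\mu\le\sqrt e\,\pi$ on $\{L\le1\}$. For every $y\ge0$, it follows that
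$$H_{e^y}(\mathsf E_v)=\mathbb E_\mu(1-e^{y-L})_+\le C\eta^\star+\sqrt e\int_{\min\{y,1\}}^1U(s)\,ds.$$
The envelope obeys the same bound. By (A.1), its squared Hellinger distance is at most
$$C\eta^\star+C\int_0^1sU(s)\,ds\le\frac{C\eta^\star}{2-p}.$$
Together with Sections D.2 and D.4, this proves the upper bound in part 3 of Theorem 4.3. ∎
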